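# A Compactness-Free Proof of Convergence to the Minimum-Norm Fixed Point of a Pseudocontractive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a continuous pseudocontractive self-mapping of a closed convex subset $K$ of a real Hilbert space, and suppose that $T$ has a fixed point. Zegeye, Shahzad, and Alghamdi proved that, for fixed $\beta\in(0,1)$, the equation $y_t=\beta P_K[(1-t)y_t]+(1-\beta)Ty_t$ defines a path converging strongly, as $t\to0^+$, to the fixed point of least norm. They obtained the same limit for an explicit iteration when $T$ is Lipschitz and the parameters satisfy suitable conditions. We give a short proof of both results, including the existence of the path, from completeness and the basic properties of the projection $P_K$. The proof uses no weak compactness, no demiclosedness principle, and no quoted fixed point theorem.

## 1. Introduction

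Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto $K$. A mapping $A:K\to H$ is *$c$-strongly monotone*, where $c>0$, if

$$\langle Ax-Ay,x-y\rangle\ge c\|x-y\|^2,\quad \forall x,y\in K,\tag{1.1}$$

and *monotone* if this holds with $c=0$. A mapping $T$ is *pseudocontractive* if $I-T$ is monotone, and *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in K$. Every nonexpansive (that is, $1$-Lipschitz) mapping is pseudocontractive. We write $F(T)$ for the set of fixed points of $T$.

For nonexpansive $T:K\to K$ with $F(T)\ne\emptyset$ and an anchor $u\in K$, the path $z_t=tu+(1-t)Tz_t$ converges, as $t\to0^+$, to the fixed point nearest to $u$. This goes back to Browder [2] and Halpern [3]. For pseudocontractive mappings, see Bruck [4] and Morales and Jung [5]. To reach the fixed point of least norm one would take $u=0$, but the origin need not belong to $K$.

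Yang et al. [6] dealt with this difficulty for nonexpansive mappings by using the term $P_K[(1-t)y]$. Zegeye et al. [1] then obtained the two theorems below. Algorithms for the same problem were also given by Yao et al. [7].

**Theorem ZSA1** (see [1, Theorem 3.1]). *Suppose that $T:K\to K$ is continuous and pseudocontractive, $F(T)\neq\emptyset$, and $\beta\in(0,1)$. For every $t\in(0,1)$, the equation*

$$y=\beta P_K[(1-t)y]+(1-\beta)Ty\tag{1.2}$$

*has a solution $y_t\in K$, and $y_t$ converges strongly to the minimum-norm fixed point of $T$ as $t\to0^+$.*

The second theorem involves sequences $\{\lambda_n\},\{\theta_n\},\{t_n\}\subset(0,1]$ such that

- **(C1)** $t_n\to0$;
- **(C2)** $\lambda_n(1+\theta_n)\le1$, $\ \sum\lambda_n\theta_nt_n=\infty$, and $\lambda_n/(\theta_nt_n)\to0$;
- **(C3)** $|\theta_n-\theta_{n-1}|/(\lambda_n\theta_n^2t_n^2)\to0$ and $|t_n-t_{n-1}|/(\lambda_n\theta_nt_n^2)\to0$.

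**Theorem ZSA2** (see [1, Theorem 3.6]). *Suppose that $T:K\to K$ is Lipschitz and pseudocontractive, $F(T)\ne\emptyset$, (C1)–(C3) hold, and $\theta_n$ decreases to $0$. For every $x_1\in K$, the iterates*

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n-\lambda_n\theta_n\big(x_n-P_K[(1-t_n)x_n]\big)\tag{1.3}$$

*converge strongly to the minimum-norm fixed point of $T$.*

The proofs in [1] are the only ones we know for these schemes. They obtain the path from a theorem of Deimling [8], and its limit from weak compactness, the demiclosedness of $I-T$, and the convexity of $F(T)$. The explicit scheme further requires an inductive proof of boundedness and a quoted lemma on recursive inequalities. Can all of these be avoided?

We show that they can. The path is constructed by completing squares (Lemma 2.1). A single inequality (Lemma 2.2) shows that it is bounded, that it is Cauchy, and that its limit has least norm. The iteration (1.3) then follows the path by a contraction estimate, which does not require $\theta_n$ to decrease or to tend to $0$.

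Each step owes something to earlier work.

- Lemma 2.1 is the Hilbert space case of Deimling's result. Reducing such a statement to an intersection property of balls, and finishing with a limit along a segment, is the method of Minty [9]. The intersection property is usually proved first for finite families; see Gutev [10] for a recent account. We use one maximizing sequence instead, as in the standard construction of $P_K$. A related variational proof of Minty's theorem is due to Simons and Zălinescu [11].
- Deducing the Cauchy property of a path from its norms is Halpern's idea [3]; see [4] and Körnlein and Kohlenbach [12] for pseudocontractions. In those works the regularizing term is a multiple of $y-u$, which makes the distance to $u$ monotone along the path. The projection in (1.2) destroys this form. Lemma 2.2 and a lower limit take the place of that monotonicity.
- Comparing the iterates with a slowly moving regularized solution, as [1] also does, is the principle of iterative regularization; see [4], Bakushinskii [13], and Xu and Xu [14]. Chen [15] gives a recent treatment of the contraction and drift estimates for $K=H$.

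## 2. Preliminaries

We use two standard properties of $P_K$: it is nonexpansive, and

$$\langle z-P_Ka,\,a-P_Ka\rangle\le0,\quad\forall a\in H,\ z\in K.\tag{2.1}$$

**Lemma 2.1.** *If $S:K\to K$ is continuous and $I-S$ is $c$-strongly monotone for some $c>0$, then $S$ has exactly one fixed point.*

*Proof.* The mapping $G:=(I-S)/c$ is $1$-strongly monotone, so it has at most one zero. For $x\in K$, define

$$f_x(y):=\|y-x\|^2+2\langle Gx,y-x\rangle,\quad y\in H.$$

Strong monotonicity says that $f_x(y)+f_y(x)\le0$ for $x,y\in K$. Let $\mathcal F$ be the set of finite convex combinations $f=\sum_i w_if_{x_i}$. Completing the square, write $f(y)=\|y-a_f\|^2+m_f$, with $a_f\in H$. Then

$$m_f\le\sum_jw_jf(x_j)=\sum_{i,j}w_iw_jf_{x_i}(x_j)\le0,$$

so $m:=\sup_{f\in\mathcal F}m_f\le0$. For $f,g\in\mathcal F$ and $s\in(0,1)$, the function $(1-s)f+sg\in\mathcal F$ has its minimum at $(1-s)a_f+sa_g$. Evaluating it there gives

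$$(1-s)m_f+sm_g+s(1-s)\|a_f-a_g\|^2\le m.\tag{2.2}$$

Choose $h_n\in\mathcal F$ with $m_{h_n}\to m$. By (2.2) with $s=1/2$, the sequence $\{a_{h_n}\}$ is Cauchy. Let $a$ be its limit. Taking $f=h_n$ in (2.2) and letting $n\to\infty$ gives $m_g+(1-s)\|a-a_g\|^2\le m$. Letting $s\to0$, we get $g(a)\le m\le 0$. For $g=f_x$ this reads

$$\|a-x\|^2\le2\langle Gx,x-a\rangle,\quad\forall x\in K.\tag{2.3}$$

At $x=P_Ka$, the right side equals $(2/c)\langle Sx-x,a-x\rangle$, which is nonpositive by (2.1). Hence $a\in K$. For $0<s\le c$, the point $x=a-sGa$ lies on the segment from $a$ to $Sa$, and so in $K$. Thus (2.3) gives $\langle G(a-sGa),Ga\rangle\le0$. Letting $s\to0$ yields $Ga=0$. □

Given a pseudocontractive mapping $T:K\to K$, put

$$A:=I-T,\qquad B_tx:=x-P_K[(1-t)x],\quad x\in K,\ t\in[0,1].$$

Since $I-B_t$ is $(1-t)$-Lipschitz, $B_t$ is $2$-Lipschitz and, for $t>0$, $t$-strongly monotone. Since $P_K$ is nonexpansive and $B_0=0$,

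$$\|B_tx-B_sx\|\le|t-s|\,\|x\|,\qquad\|B_tx\|\le t\|x\|.\tag{2.4}$$

In this notation, (1.2) becomes

$$Ay+\theta B_ty=0,\qquad\theta:=\frac{\beta}{1-\beta}.\tag{2.5}$$

**Lemma 2.2.** *Let $T:K\to K$ be pseudocontractive, $\theta>0$, and $t\in(0,1]$. If $y\in K$ satisfies $Ay+\theta B_ty=0$, then*

$$\|y-x\|^2+(1-t)\|y\|^2\le\|x\|^2+\frac{2}{\theta t}\langle Ax,x-y\rangle,\quad\forall x\in K.\tag{2.6}$$

*Proof.* Since $x=P_Kx$,

$$\|(y-x)-B_ty\|=\|P_K[(1-t)y]-P_Kx\|\le\|(y-x)-ty\|.$$

Square both sides, discard $\|B_ty\|^2$, and divide by $t$. This gives the first inequality in

$$2\langle y,y-x\rangle-t\|y\|^2\le\frac2t\langle B_ty,y-x\rangle=\frac2{\theta t}\langle Ay,x-y\rangle\le\frac2{\theta t}\langle Ax,x-y\rangle,$$

and the last one is the monotonicity of $A$. Now substitute $2\langle y,y-x\rangle=\|y\|^2+\|y-x\|^2-\|x\|^2$. □

## 3. Main Results

Our first theorem contains Theorem ZSA1 and its variant [1, Corollary 3.3], in which $\beta_n\to0$.

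**Theorem 3.1.** *Let $T:K\to K$ be continuous and pseudocontractive, with $F(T)\ne\emptyset$. Then (1.2) has a unique solution $y_{\beta,t}\in K$ for all $\beta\in(0,1)$ and $t\in(0,1]$. Moreover, $F(T)$ has a unique element $x^*$ of minimum norm, and $y_{\beta_n,t_n}\to x^*$ strongly whenever $t_n\to0$ and $\sup_n\beta_n<1$. In particular, for fixed $\beta$, $y_{\beta,t}\to x^*$ strongly as $t\to0^+$.*

*Proof.* The right side of (1.2) defines a continuous mapping $S:K\to K$, and $I-S=\beta B_t+(1-\beta)A$ is $\beta t$-strongly monotone. Lemma 2.1 gives the unique solution $y_{\beta,t}$.

Put $y_n:=y_{\beta_n,t_n}$, and note that $\theta_n:=\beta_n/(1-\beta_n)$ is bounded. Taking $x=p\in F(T)$ in (2.6) gives

$$\|y_n-p\|^2+(1-t_n)\|y_n\|^2\le\|p\|^2.\tag{3.1}$$

Hence $\{y_n\}$ is bounded. By (2.4) and (2.5), $\|Ay_n\|\le\theta_nt_n\|y_n\|\to0$.

Let $\ell:=\liminf_n\|y_n\|^2$, and choose a subsequence $\{z_j\}$ of $\{y_n\}$ with $\|z_j\|^2\to\ell$. Fix $n$ and apply (2.6) with $y=y_n$ and $x=z_j$. Since $\{z_j\}$ is bounded and $Az_j\to0$,

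$$\limsup_{j\to\infty}\|y_n-z_j\|^2\le\ell-(1-t_n)\|y_n\|^2=:\delta_n.\tag{3.2}$$

Thus $\delta_n\ge0$, while $\limsup_n\delta_n=0$ by the definition of $\ell$. By (3.2) and the triangle inequality,

$$\|y_n-y_k\|\le\sqrt{\delta_n}+\sqrt{\delta_k}\longrightarrow0,\quad\text{as }n,k\to\infty.$$

So $y_n$ converges to some $x^*\in K$, and $Ax^*=0$ by continuity. Passing to the limit in (3.1), we obtain

$$\|x^*-p\|^2+\|x^*\|^2\le\|p\|^2,\quad\forall p\in F(T).$$

Therefore $x^*$ is the unique fixed point of minimum norm. In particular, it does not depend on the sequences chosen, which gives the last assertion. □

**Corollary 3.2.** *Let $A:H\to H$ be continuous and monotone, with at least one zero, and let $\beta\in(0,1)$. For each $t\in(0,1)$ there is a unique $y_t\in H$ with*

$$y_t=\beta(1-t)y_t+(1-\beta)(y_t-Ay_t),\tag{3.3}$$

*and $y_t$ converges strongly to the minimum-norm zero of $A$ as $t\to0^+$.*

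*Proof.* Take $K=H$ and $T=I-A$ in Theorem 3.1. □

The next theorem contains Theorem ZSA2.

**Theorem 3.3.** *Let $T:K\to K$ be $L$-Lipschitz and pseudocontractive, with $F(T)\ne\emptyset$, and let $\{\lambda_n\},\{\theta_n\},\{t_n\}\subset(0,1]$ satisfy (C1)–(C3). For every $x_1\in K$, the sequence (1.3) stays in $K$ and converges strongly to the minimum-norm fixed point $x^*$ of $T$.*

*Proof.* Since $\lambda_n(1+\theta_n)\le1$, the point $x_{n+1}$ is a convex combination of $x_n$, $Tx_n$, and $P_K[(1-t_n)x_n]$. So the iterates stay in $K$.

Put $G_n:=A+\theta_nB_{t_n}$, $\varepsilon_n:=\theta_nt_n$, and $\alpha_n:=\lambda_n\varepsilon_n/2$. Then $x_{n+1}=x_n-\lambda_nG_nx_n$, and $G_n$ is $\varepsilon_n$-strongly monotone and $(L+3)$-Lipschitz. By Theorem 3.1 with $\beta_n=\theta_n/(1+\theta_n)\le1/2$, the mapping $G_n$ has a zero $y_n$, and $y_n\to x^*$.

For large $n$, (C2) gives $(L+3)^2\lambda_n\le\varepsilon_n$, and hence

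$$\begin{aligned}\|x_{n+1}-y_n\|^2&=\|x_n-y_n-\lambda_n(G_nx_n-G_ny_n)\|^2\\&\le\big(1-2\lambda_n\varepsilon_n+(L+3)^2\lambda_n^2\big)\|x_n-y_n\|^2\\&\le(1-\alpha_n)^2\|x_n-y_n\|^2.\end{aligned}\tag{3.4}$$

Strong monotonicity, the equalities $G_ny_n=G_{n-1}y_{n-1}=0$, and (2.4) give

$$\begin{aligned}\varepsilon_n\|y_n-y_{n-1}\|&\le\|G_ny_{n-1}\|=\|\theta_nB_{t_n}y_{n-1}-\theta_{n-1}B_{t_{n-1}}y_{n-1}\|\\&\le\big(\theta_n|t_n-t_{n-1}|+|\theta_n-\theta_{n-1}|\big)\|y_{n-1}\|.\end{aligned}$$

Dividing by $\lambda_n\varepsilon_n^2$ and using (C3), we get $\|y_n-y_{n-1}\|/\alpha_n\to0$.

Let $d_n:=\|x_n-y_{n-1}\|$ and $\eta>0$. By (3.4), there is $N$ such that

$$d_{n+1}\le(1-\alpha_n)d_n+\|y_n-y_{n-1}\|\le(1-\alpha_n)d_n+\alpha_n\eta,\quad n\ge N.$$

Hence $d_{n+1}\le\eta+d_N\prod_{k=N}^n(1-\alpha_k)$. The product tends to $0$ because $\sum\alpha_k=\infty$. Since $\eta$ is arbitrary, $d_n\to0$, and so $x_n\to x^*$. □

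**Corollary 3.4.** *Let $A:H\to H$ be Lipschitz and monotone, with at least one zero, and let the parameters be as in Theorem 3.3. For every $x_1\in H$, the iterates*

$$x_{n+1}=x_n-\lambda_nAx_n-\lambda_n\theta_nt_nx_n\tag{3.5}$$

*converge strongly to the minimum-norm zero of $A$.*

*Proof.* Take $K=H$ and $T=I-A$ in Theorem 3.3. □

## 4. Applications

The application to linear inverse problems in [1] follows at once.

**Theorem 4.1.** *Let $M:H\to H$ be bounded and linear, $b\in H$, and $\gamma>0$. Suppose that $\varphi(x):=\frac12\|Mx-b\|^2$ attains its minimum on $H$, and put $Ax:=\gamma M^*(Mx-b)$. Then the path (3.3), with fixed $\beta\in(0,1)$ and $t\to0^+$, and the sequence (3.5), with parameters as in Theorem 3.3, converge strongly to the minimizer of $\varphi$ of least norm.*

*Proof.* The mapping $A=\gamma\nabla\varphi$ is Lipschitz, and its zeros are the minimizers of the convex function $\varphi$. It is monotone because $\langle Ax-Ay,x-y\rangle=\gamma\|M(x-y)\|^2$. Apply Corollaries 3.2 and 3.4. □

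*Remark 4.2.* In [1, (3.32) and (4.8)], the last term of (3.5) is printed with a plus sign. The minus sign is the one that results from (1.3), and it is needed. With the plus sign, $A=0$, and $x_1\ne0$, the iterates are unbounded.

*Remark 4.3.* Theorems 3.1 and 3.3 recover Theorems ZSA1 and ZSA2 with no added hypothesis. Theorem 3.3 also admits parameters that Theorem ZSA2 excludes, such as $\theta_n=1$, $\lambda_n=\frac12n^{-1/2}$, and $t_n=n^{-1/4}$.
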